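# Transfer learning from complementary sources under latent space model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer learning under the latent space model borrows latent variables from source networks close to the target, and relies on the target network to remove the remaining bias. In this paper, we ask whether the sources can instead remove one another's bias. Each source may differ from the target by a low-rank matrix of any size and is identified only up to its own rotation. No latent direction need be shared by all sources. For linearly independent discrepancies, we give a necessary and sufficient condition for the sources alone to determine the target. Three generic sources suffice when the discrepancies have rank one, and two never do. We then propose a two-stage algorithm and prove matching lower bounds. For a target with $n$ nodes and sources with $N$ nodes in total, the minimax squared error is of order $1$, $n/N+1/n$ or $n/N$, according to how the undistorted directions are arranged. The last rate is the one that undistorted sources would give, and it is attained without observing any target edge.

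## 1 Introduction

Latent space models represent each node of a network by a vector and explain edges through the geometry of these vectors (Hoff et al., 2002). In the inner product model with degree heterogeneity, one dense network determines the $n\times k$ matrix of latent variables with squared Frobenius error of order one (Ma et al., 2020). Greater accuracy requires more data.

Such data often come as further networks on the same nodes. Multilayer methods pool structure common to all layers, possibly alongside layer-specific components (see, e.g., Zhang et al., 2020; MacDonald et al., 2022; Tian et al., 2024; Xie and Huang, 2026). For $L\lesssim n$ Poisson layers with identical latent variables, He et al. (2025) reach the oracle rate $1/L$ up to logarithms. These methods do not aim to recover a network that differs from every observed layer.

Transfer learning singles out one target, and has been studied for networks by Jalan et al. (2024) and Fang et al. (2025). The latter pool sources whose latent variables lie within nuclear distance $\delta$ of the target's, and then debias on the target with a nuclear norm penalty. Their error bound is $O(1)$ for bounded discrepancies, the same order as without transfer. Sharp theories for other models, such as Li et al. (2022) and Chakraborty and Maity (2026), also measure a source by its distance from the target. Their rates contain a bias term that no amount of source data removes.

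Fang et al. (2025) remark that a discrepancy of rank below $k$ is confined to a lower-dimensional space. In this paper, we pursue the question this raises: *if every source is wrong, but in different latent directions, do the sources determine the target?* There are three difficulties. First, each source has its own unknown rotation, so coordinates cannot be compared. Second, a discrepancy can be too small to locate and still be much larger than the accuracy sought. Third, pooling requires the errors of many nonlinear fits to average out.

Our contributions are as follows. First, we characterize identification: the sources determine the target exactly when no nonzero quadratic form vanishes on all their undistorted subspaces. This yields the number of generic sources needed for every dimension and rank. Second, we construct an estimator that attains the oracle rate under a quantitative form of this condition. It loses no logarithmic factor, allows up to order $n$ sources of unequal sizes, and requires the discrepancies to be neither small nor large. Third, we prove that the rates in all three regimes are minimax. Finally, a selection step adapts to the regime and is never worse in order than using the target alone.

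Several ideas come from elsewhere. Partially shared subspaces are studied by Gaynanova and Li (2019). Our weaker condition on the sources is a form of task diversity (Tripuraneni et al., 2021), and Xu and Bastani (2021) cancel discrepancies that are sparse in a known basis. Recovering a subspace first and its metric afterwards follows the factorization method of Tomasi and Kanade (1992). Our weights are a ridge version of Guttman's (1953) regression of each variable on all the others.

## 2 Models and notations

The target network has $N_0=n$ nodes. Source $l=1,\dots,L$ has $N_l\ge n$ nodes, of which the first $n$ are those of the target. For $l=0,\dots,L$, the adjacency matrix $A^l$ is symmetric with zero diagonal, and all edges are independent with
$$A^l_{ij}\sim\text{Bernoulli}\{\sigma(\Theta^l_{ij})\},\qquad \Theta^l=\alpha^l1^\top+1\alpha^{l\top}+X^lX^{l\top},\tag{1}$$
where $\sigma(x)=1/(1+e^{-x})$ and $X^l\in\mathbb R^{N_l\times k}$. A translation of $X^l$ can be absorbed into $\alpha^l$, so we take $1^\top X^l=0$. The parameter of interest is $Z=X^0$. Let $U_l$ consist of the first $n$ rows of $X^l$, with columns recentered.

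Write $\|\cdot\|$ for the Euclidean or spectral norm, and $d(Z,Z')=\min_O\|Z-Z'O\|_F$, the minimum being over orthogonal matrices. Denote
$$N=\sum_{l=1}^LN_l,\qquad w_l=N_l/N,\qquad \rho=\sqrt{n/N}.$$
Sums over $l$ run over the sources unless stated otherwise, and $[F_l]$ denotes the concatenation $(F_1,\dots,F_L)$.

We relate the sources to the target by
$$U_lO_l=Z+\Delta_l,\qquad \Delta_l\Pi_l=0,\tag{2}$$
where $O_l$ is orthogonal and $\Pi_l$ is the orthogonal projection onto a proper subspace $W_l\subsetneq\mathbb R^k$. Thus source $l$ is undistorted along $W_l$. None of $O_l$, $W_l$ and $\Delta_l$ is known.

Two numbers describe the arrangement $\mathcal W=(W_1,\dots,W_L)$:
$$\mu_1=\min_{\|u\|=1}\sum_lw_l\|\Pi_lu\|^2,\qquad \mu_2=\min_{S=S^\top,\ \|S\|_F=1}\sum_lw_l\|\Pi_lS\Pi_l\|_F^2 .$$
We have $\mu_1>0$ when the $W_l$ span $\mathbb R^k$, and $\mu_2>0$ when no nonzero quadratic form vanishes on all of them. Taking $S=uu^\top$ shows that $\mu_2\le\mu_1$. Moreover, for every $l$,
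$$\sum_{j\ne l}w_j\Pi_j\succeq(\mu_2/2)I_k.\tag{3}$$
Indeed, for unit vectors $u$ and $b\perp W_l$, the matrix $S=ub^\top+bu^\top$ has $\|S\|_F^2\ge2$, $\Pi_lS\Pi_l=0$ and $\|\Pi_jS\Pi_j\|_F\le2\|\Pi_ju\|$.

For example, let $k=2$ and let the weights be equal. One line has $\mu_1=0$. Two perpendicular lines have $\mu_1=1/2$ and $\mu_2=0$. Three or more equally spaced lines have $\mu_2=1/4$.

## 3 Transfer learning from complementary sources

In this section, we first settle identification and propose a two-stage algorithm. We then establish its optimality, and finally treat the case where the regime is unknown. All proofs are in the supplementary material.

### 3.1 Identification and two-stage algorithm

Given ranks $r_1,\dots,r_L$, call $Z'\in\mathbb R^{n\times k}$ *compatible* if, for each $l$, some orthogonal $O_l'$ gives $\operatorname{rank}(U_l-Z'O_l')\le r_l$.

**Proposition 1.** *Let $Z$ have rank $k$, let $\Delta_l$ have rank $r_l\ge1$, and let $W_l=\ker\Delta_l$. Assume that the column spaces of $Z,\Delta_1,\dots,\Delta_L$ are linearly independent. Then every compatible $Z'$ satisfies $d(Z,Z')=0$ if and only if $\mu_2>0$.*

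Independence is assumed of the truth only, and the competitor $Z'$ is restricted only by rank. Some such assumption is needed: if $\Delta_l=ab_l^\top$ with a common $a$, then every $Z+ah^\top$ is compatible.

**Proposition 2.** *Let $1\le r<k$ and $s=k-r$. For almost every arrangement of $L$ subspaces of dimension $s$, we have $\mu_1>0$ if and only if $L\ge k/s$, and $\mu_2>0$ if and only if*
$$L\ge L^*(k,r)=\begin{cases}3,&3r\le k+1,\\ 4,&3r>k+1\text{ and }2r\le k,\\ \left\lceil \dfrac{k(k+1)}{s(s+1)}\right\rceil,&2r>k.\end{cases}$$

Hence, for $n>k+Lr$, generic sources with discrepancies of rank $r$ determine the target exactly when $L\ge L^*(k,r)$. Quadrics through generic subspaces were counted by Carlini et al. (2012), so we claim no novelty for Proposition 2 itself. A direct proof is included for completeness.

We now turn to estimation. The tuning parameters are constants $t\ge1$ and $\mu\in(0,1]$ and a bound $M$ on the logits. Set $\tau=t\rho$.

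**Transferring stage.** Let $\phi(x)=\log(1+e^x)$ on $[-M,M]$, continued outside this interval as a $C^2$ function with constant second derivative. Fit each network separately by minimizing
$$\sum_{i,j}\{\phi(\Theta_{ij})-A^l_{ij}\Theta_{ij}\}\tag{4}$$
over matrices of the form (1). Let $Y_l$ be the first $n$ rows of the fitted latent matrix, recentered. Put
$$\mathbf Y=[\sqrt{w_l}\,Y_l],\qquad Q=(I_{kL}+\tau^{-2}\mathbf Y^\top\mathbf Y)^{-1},$$
and let $Q_l$ be the $l$-th diagonal $k\times k$ block of $Q$. This block gives weight to the directions of source $l$ that the other sources can reproduce. Let $V\in\mathbb R^{n\times k}$ hold $k$ leading orthonormal eigenvectors of $\sum_lw_lY_lQ_lY_l^\top$.

**Calibrating stage.** It remains to find the metric on the estimated column space. To obtain it from the sources alone, put $K_l=n^{-1/2}V^\top Y_lQ_l^{1/2}$ and solve the linear least squares problem
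$$\hat S\in\operatorname*{argmin}_{S=S^\top}\sum_lw_l\|K_l^\top SK_l-Q_l\|_F^2,\qquad \hat Z^{s}=\sqrt n\,V\hat S^{-1/2}.\tag{5}$$
Set $\hat Z^s=0$ if $\hat S$ is not positive definite.

To obtain it from the target instead, let $P$ project onto the span of the columns of $V$ and of those $Y_l$ with $w_l>\mu/2$. Set $\hat Z^p=PY_0$.

After the single-network fits, both estimators require only linear algebra.

### 3.2 Theoretical result

We use the following conditions, with fixed positive constants $M$, $\nu$ and $\gamma\le1$.

- **(C0)** The dimension $k$ is fixed and $L\le n$.
- **(C1)** For $l=0,\dots,L$, we have $\|\Theta^l\|_{\max}\le M$ and $X^{l\top}X^l\succeq\nu N_lI_k$.
- **(C2)** Relation (2) holds, and $Z+\Delta_l=ZB_l+D_l$ for some matrices $B_l$ and $D_l$ such that, for all $x_0,\dots,x_L\in\mathbb R^k$,
$$\gamma^2\Big(\|Zx_0\|^2+\sum_l\|D_lx_l\|^2\Big)\le\Big\|Zx_0+\sum_lD_lx_l\Big\|^2\le\gamma^{-2}\Big(\|Zx_0\|^2+\sum_l\|D_lx_l\|^2\Big).$$
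- **(C3)** For all $l$ and $x$, we have $\big|\|B_lx\|^2-\|x\|^2\big|\le\gamma^{-2}\|D_lx\|^2/n$.

Condition (C1) is standard for this model. Condition (C2) is the quantitative form of independence. It concerns only the angles between the private patterns $D_l$ and the target, not their sizes. Condition (C3) says that a source alters the strength of a target coordinate only to the extent that it brings in a private one.

These conditions cover additive discrepancies, for which $B_l=I_k$ and (C3) is vacuous. They cover a source that replaces a coordinate $Zb$ by $Zb\cos\theta+a\sin\theta$, for any $\theta$ and a private pattern $a$ of length $\sqrt n$. They also cover unrelated sources, with $W_l=\{0\}$, $B_l=0$ and $U_l^\top U_l\succeq\gamma^2nI_k$, which therefore need not be screened out.

Below, $c$ and $C$ denote positive constants depending only on $(k,M,\nu,\gamma,\mu)$. "Large $n$" may also depend on $t$.

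**Theorem 1.** *Assume Conditions (C0)–(C3). For every $t\ge1$ and all large $n$, the following hold with probability at least $1-C/t^2$.*

*(i) If $\mu_1\ge\mu$, then $d(\hat Z^p,Z)\le Ct(\rho+n^{-1/2})$.*

*(ii) If $\mu_2\ge\mu$, then $d(\hat Z^s,Z)\le Ct^2\rho$.*

Neither bound involves $\|\Delta_l\|$, which may range from zero to the order $\sqrt n$ of $\|Z\|$ itself. For sources of the same size as the target, part (ii) gives squared error $O_p(1/L)$ without using $A^0$.

Next, we show that these rates cannot be improved. Let $\mathcal F(\mathcal W)$ consist of all parameters satisfying (C1)–(C3) with an arrangement $(TW_1,\dots,TW_L)$, for some $T$ with $\|T-I_k\|\le1/2$. This freedom is natural because the latent metric is unknown.

**Theorem 2.** *Let $k(L+1)<n$, $M\ge10k$, $\nu\le1/4$ and $\gamma\le1/2$. For every arrangement $\mathcal W$ and all large $n$,*
$$\inf_{\hat Z}\sup_{\mathcal F(\mathcal W)}\Pr\left[d(\hat Z,Z)^2\ge c\left\{\frac n{n+\mu_1N}+\frac{\mathbb 1(\mu_2=0)}n\right\}\right]\ge\frac14 .$$
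*If $\mu_2=0$ and $\hat Z$ may use only the sources, the expression in braces can be replaced by $1$.*

Passing from $\mathcal W$ to $T\mathcal W$ reduces $\mu_1$ and $\mu_2$ by factors of at most 9 and 81. Theorems 1 and 2 therefore give the following minimax rates, in probability, over $\mathcal F(\mathcal W)$.

| Arrangement | Rate for $d(\hat Z,Z)^2$ | What the target must supply |
|---|---|---|
| $\mu_1=0$ | $1$ | a whole latent coordinate |
| $\mu_1\gtrsim1,\ \mu_2=0$ | $n/N+1/n$ | part of a $k\times k$ metric |
| $\mu_2\gtrsim1$ | $n/N$ | nothing |

For $k=2$, the dimension in all the experiments of Fang et al. (2025), the rows correspond to one, two and three sources of comparable size with distinct undistorted lines. For bounded $L$, the lower bounds use only discrepancies of bounded nuclear norm. All three regimes thus occur within their informative set at a single bounded level $\delta$.

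### 3.3 Transfer learning with detected regime

In practice the regime is unknown, and the sources may share a bias that violates (C2). Two comparisons in the manner of Lepskii (1991) deal with both problems.

1. Set $\tilde Z=\hat Z^p$ if $d(\hat Z^p,Y_0)\le t^3$, and $\tilde Z=Y_0$ otherwise.
2. Set $\hat Z=\hat Z^s$ if $d(\hat Z^s,\tilde Z)\le t^3(\rho+n^{-1/2})$, and $\hat Z=\tilde Z$ otherwise.

**Theorem 3.** *Assume (C0) and (C1), and let $t$ exceed a sufficiently large constant. For all large $n$, with probability at least $1-C/t^2$, we have $d(\hat Z,Z)\le4t^3$. If (C2) and (C3) also hold, the bound improves to $2t^3(\rho+n^{-1/2})$ when $\mu_1\ge\mu$, and to $t^3\rho$ when $\mu_2\ge\mu$.*

## 4 Conclusion

The value of source networks depends on how their discrepancies are arranged. Sources that individually give no improvement in rate can jointly be as informative as exact copies of the target. In this work, we characterized when this happens and gave an estimator that is rate optimal in each regime. The results are theoretical and concern $Z$ only, since the degree parameters of the target must still be estimated from its own edges.

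Two directions remain open. The first is the sharp dependence on $\mu_1$ and $\mu_2$ as they tend to zero. The second is the extension to sparse networks and growing $k$.

## Supplementary material

In Sections S1 and S4 we rotate each source so that $O_l=I_k$. We repeatedly use the fact that, for symmetric $S$, the quantity $\operatorname{tr}(FSFS)$ is nondecreasing in $F\succeq0$.

### S1 Proof of Proposition 1

Suppose $\mu_2=0$, and take a symmetric $S\ne0$ with $\Pi_lS\Pi_l=0$ for all $l$. For small $\epsilon>0$, the map $T=(I+\epsilon S)^{1/2}$ is an isometry on each $W_l$. It therefore agrees there with an orthogonal matrix $O_l'$. For $Z'=ZT^{-1}$, the matrix $U_l-Z'O_l'$ vanishes on $W_l$. Thus $Z'$ is compatible, but $Z'Z'^\top\ne ZZ^\top$.

Suppose $\mu_2>0$ and $Z'$ is compatible. Put
$$W_l'=\ker(U_l-Z'O_l'),\qquad p_l=\dim\Delta_lW_l',\qquad p=\sum_lp_l.$$
Since $\dim W_l'\ge\dim W_l$, the subspace $W_l\cap W_l'$ has codimension at most $p_l$ in $W_l$.

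The space $\operatorname{col}(Z')$ contains each $U_lW_l'$. Modulo $\operatorname{col}(Z)$, these subspaces are independent and have dimensions $p_l$. Hence $\operatorname{col}(Z')\cap\operatorname{col}(Z)$ has dimension at most $k-p$. This intersection contains every $Z(W_l\cap W_l')$, so
$$\mathcal S=\Big\{\sum_l(W_l\cap W_l')\Big\}^\perp$$
has dimension at least $p$.

The map $u\mapsto(\Pi_lu)_l$ is injective because $\mu_1>0$. It sends $\mathcal S$ into $\bigoplus_l\{W_l\cap(W_l\cap W_l')^\perp\}$, which has dimension at most $p$. It is therefore a bijection between these two spaces. If $p>0$, some $u\ne0$ then has $\Pi_ju=0$ for all but one $j$, contradicting (3).

So $p=0$, which gives $W_l'=W_l$ for all $l$. As the $W_l$ span $\mathbb R^k$, the matrix $Z'$ has rank $k$ and $Z=Z'T$ for some $T$. On $W_l$ we have $T=O_l'$, so $\Pi_l(T^\top T-I)\Pi_l=0$. Since $\mu_2>0$, $T$ is orthogonal. ∎

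### S2 Proof of Proposition 2

Generic subspaces span a space of dimension $\min(k,Ls)$, which proves the first claim. The condition $\mu_2>0$ is the injectivity of a linear map, and is Zariski open in $\mathcal W$. Real points are Zariski dense in the Grassmannian, so we may count dimensions over $\mathbb C$.

**A dimension count.** Fix a quadratic form of rank $q\ge1$. The $s$-planes whose image modulo its kernel has dimension $i$ have codimension $(s-i)(q-i)$ in the Grassmannian. The form vanishes on such a plane exactly when this image is isotropic. That requires $2i\le q$ and adds codimension $i(i+1)/2$.

The total codimension $f(i)$ satisfies $f(i+1)-f(i)=3i+2-s-q$. It therefore decreases up to $i=\min(s,\lfloor q/2\rfloor)$. Writing $m=\lceil q/2\rceil$, the planes on which the form vanishes have codimension at least
$$e_q=\begin{cases}m(2s-m+1)/2,&q\le2s,\\ s(s+1)/2,&q>2s.\end{cases}$$
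Forms of rank $q$ make up a cone of dimension $g_q=qk-q(q-1)/2$. Arrangements on which some such form vanishes thus have codimension at least $Le_q-(g_q-1)$. Consequently $\mu_2>0$ generically if $L\ge\max_qg_q/e_q$.

For $q\le2s$ we have $g_q\le m(2k-2m+1)$, and so
$$\frac{g_q}{e_q}\le4+\frac{4k-8s-2}{2s-m+1}.\tag{6}$$

**The case $2r>k$.** Here $k>2s$, so the right side of (6) increases in $m$ and is at most $g_{2s}/e_{2s}$. Hence $\max_qg_q/e_q=k(k+1)/\{s(s+1)\}$, which proves sufficiency. Necessity holds because each subspace imposes only $s(s+1)/2$ linear conditions.

**The case $2r\le k$.** By (6), four subspaces suffice. Two never do, because of the product of two linear forms vanishing on $W_1$ and $W_2$ respectively. It remains to consider $L=3$.

If $3r\le k+1$, write $\mathbb R^k=\mathbb R^2\oplus F_0\oplus F_1\oplus F_2\oplus F_3$ with $\dim F_j=r-1$ for $j\ge1$. Take $W_l=\ell_l\oplus\bigoplus_{j\ne l}F_j$ for three distinct lines $\ell_l\subset\mathbb R^2$. A symmetric bilinear form vanishing on each $W_l$ vanishes on every $F_i\times F_j$. It vanishes on $F_j\times\mathbb R^2$ because two lines span the plane, and on $\mathbb R^2\times\mathbb R^2$ because there are three lines. So $\mu_2>0$ here, and hence generically.

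If $3r\ge k+2$, the annihilators of $W_1,W_2,W_3$ admit two independent relations $a_1+a_2+a_3=0$ and $b_1+b_2+b_3=0$. Generically the annihilators meet pairwise in zero, so $a_1,b_1,a_2,b_2$ are independent linear forms. The quadratic form $a_1b_2-a_2b_1$ is then nonzero and vanishes on all three subspaces. ∎

### S3 An expansion for a single network

The first step below follows Ma et al. (2020). Related expansions appear in Li et al. (2023) and He et al. (2025).

**Lemma 1.** *Let a network on $m$ nodes satisfy (C1), with $m$ large, and let $\hat X$ be the centered latent matrix minimizing (4). After a rotation, $\hat X=X+G+R$, where:*

*(a) $G$ is a fixed linear function of $A-\mathrm EA$, and $\langle G,F\rangle$ is sub-Gaussian with variance proxy $C\|F\|_F^2/m$ for every fixed $F$;*

*(b) $\mathrm E(\|R\|_F^2\mathbb 1_{\mathcal E})\le C/m$ for an event $\mathcal E$ of probability at least $1-e^{-m}$.*

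*Proof.* We have $c\le\phi''\le1/4$, and $\phi''$ is 1-Lipschitz. The matrices of the form (1) make up a closed set, so a minimizer $\hat\Theta$ exists. With $J=I-11^\top/m$ we have $XX^\top=J\Theta J$, so the rows $x_i$ of $X$ are bounded.

Put $\Xi=A-\sigma(\Theta)$. By Hoeffding's inequality and a net argument, $\mathcal E=\{\|\Xi\|\le C\sqrt m\}$ has the stated probability. We work on $\mathcal E$.

*Step 1: overall error.* The matrix $D=\hat\Theta-\Theta$ has rank at most $2k+2$. Optimality gives $c\|D\|_F^2\le\langle\Xi,D\rangle$, so $\|D\|_F\le C\sqrt m$.

Rotate $\hat X$ to be closest to $X$. Put $E=\hat X-X$, $a=\hat\alpha-\alpha$ and $e=(a,E)$. Then $X^\top E$ is symmetric. Lemma 5.4 of Tu et al. (2016) states that
$$d(\hat X,X)^2\le\frac{\|\hat X\hat X^\top-XX^\top\|_F^2}{2(\sqrt2-1)\lambda_{\min}(X^\top X)}.$$
Since $JDJ=\hat X\hat X^\top-XX^\top$ and $D-JDJ=a1^\top+1a^\top$, we obtain $\|e\|_F\le C$.

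*Step 2: row errors.* Let $\Psi=\phi'(\hat\Theta)-A$. Centering does not restrict the model, so stationarity gives $\Psi1=0$ and $\Psi\hat X=0$.

Write $v_j=(1,x_j^\top)^\top$ and $\hat v_j=(1,\hat x_j^\top)^\top$, and let $e_i$ be the $i$-th row of $e$. Then $D_{ij}=e_i^\top\hat v_j+v_i^\top e_j$, and $\Psi_{ij}=\omega_{ij}D_{ij}-\Xi_{ij}$ with $\omega_{ij}\in[c,1/4]$. The equation $\sum_j\Psi_{ij}\hat v_j=0$ becomes
$$\Big(\sum_j\omega_{ij}\hat v_j\hat v_j^\top\Big)e_i=\xi_i+\sum_j\Xi_{ij}(\hat v_j-v_j)-\sum_j\omega_{ij}\hat v_jv_i^\top e_j,\qquad \xi_i=\sum_j\Xi_{ij}v_j.$$
The matrix on the left is at least $cmI$. The last two sums have norm at most $C\sqrt m$ by the Cauchy–Schwarz inequality. Thus $\|e_i\|\le C(\|\xi_i\|+\sqrt m)/m$. Since $\mathrm E\|\xi_i\|^4\le Cm^2$ and $|D_{ij}|\le C(\|e_i\|+\|e_j\|)$,
$$\mathrm E\Big(\mathbb 1_{\mathcal E}\sum_{i,j}D_{ij}^4\Big)\le C.\tag{7}$$

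*Step 3: linearization.* The error $e$ lies in the fixed space
$$\mathcal H=\{(a',E'):1^\top E'=0,\ X^\top E'=E'^\top X\}.$$
For $h=(a',E')\in\mathcal H$, define $\mathcal Dh=a'1^\top+1a'^\top+E'X^\top+XE'^\top$. Then
$$\|\mathcal Dh\|_F^2=2m\|a'\|^2+2(1^\top a')^2+2\|E'X^\top\|_F^2+2\|X^\top E'\|_F^2\asymp m\|h\|_F^2.$$
So the operator $\mathcal Ih=\mathcal D^*\{\phi''(\Theta)\circ\mathcal Dh\}$ satisfies $\mathcal I\succeq cm$ on $\mathcal H$. Since $D=\mathcal De+EE^\top$, Taylor's formula gives
$$\Psi=\phi''(\Theta)\circ\mathcal De-(A-\mathrm EA)+\operatorname{diag}\{\sigma(\Theta_{ii})\}+\Gamma,\qquad \|\Gamma\|_F\le C+\Big(\sum_{i,j}D_{ij}^4\Big)^{1/2}.$$

We apply $\mathcal D^*$ to this identity. Stationarity yields $\langle\Psi,\mathcal Dh\rangle=-2\langle\Psi E,E'\rangle$, and $\|\Psi\|\le C\sqrt m$. Hence $\|\mathcal D^*\Psi\|_F\le C\sqrt m$. The diagonal term obeys the same bound, because its spectral norm is at most one and $\mathcal Dh$ has bounded rank. Therefore
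$$\|e-\mathcal I^{-1}\mathcal D^*(A-\mathrm EA)\|_F\le C(1+\|\Gamma\|_F)/\sqrt m.$$
Let $G$ be the latent part of $\mathcal I^{-1}\mathcal D^*(A-\mathrm EA)$. Part (b) follows from (7). Part (a) follows from Hoeffding's lemma and $\|\mathcal I^{-1}\mathcal D^*\|\le C/\sqrt m$. ∎

### S4 Proofs of Theorems 1 and 3

Replacing a source fit $Y_l$ by $Y_lO$ replaces $Q_l$ by $O^\top Q_lO$. It leaves $V$, $P$ and (5) unchanged. Rotating $Y_0$ only rotates $\hat Z^p$. We may therefore align all fits as in Lemma 1.

**Step 1: the stochastic errors.** Selecting rows and centering are contractions. Thus $Y_l-U_l=G_l+R_l$ has properties (a) and (b) with $m=N_l$, and likewise $Y_0-Z$.

By independence of the networks, $u^\top[\sqrt{w_l}G_l]x$ is sub-Gaussian with variance proxy $C/N$ for unit vectors $u$ and $x$. A net argument gives
$$\mathrm E\|[\sqrt{w_l}G_l]\|^2\le C(n+kL)/N\le C\rho^2.$$
On the events of Lemma 1, $\sum_lw_l\|R_l\|_F^2$ has expectation at most $CL/N\le C\rho^2$.

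The projection $P$ is independent of $A^0$ and has rank at most $k+2k/\mu$, so $\mathrm E\|PG_0\|_F^2\le C/n$. Also $\mathrm E\|G_0\|_F^2\le C$. Put $\mathbf U=[\sqrt{w_l}U_l]$. By Markov's inequality, with probability at least $1-C/t^2$,
$$\|\mathbf Y-\mathbf U\|\le\tau,\qquad\|Y_0-Z\|_F\le t,\qquad\|P(Y_0-Z)\|_F\le t/\sqrt n.\tag{8}$$
This step uses only (C0) and (C1). The rest of the argument is deterministic on (8).

**Step 2: the weights suppress private patterns.** By the definition of $Q$, we have $\|Q\|\le1$ and $\|\mathbf YQ^{1/2}\|\le\tau$. Hence $\|\mathbf UQ^{1/2}\|\le2\tau$.

For $x=(x_1,\dots,x_L)$, Condition (C2) gives $\gamma\sqrt{w_l}\|D_lx_l\|\le\|\mathbf Ux\|$. Apply this to $x=Q^{1/2}y$ with $\|y\|=1$. The map $y\mapsto D_lx_l$ has squared norm $\|D_lQ_lD_l^\top\|$, so
$$\sqrt{w_l}\,\|D_lQ_l^{1/2}\|\le2\tau/\gamma.\tag{9}$$

Put $\Lambda_l=B_lQ_l^{1/2}$. By (8), (9) and the upper bound in (C2),
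$$[\sqrt{w_l}Y_lQ_l^{1/2}]=Z[\sqrt{w_l}\Lambda_l]+\mathbf F,\qquad\|\mathbf F\|\le(1+2\gamma^{-2})\tau.\tag{10}$$
The columns of $V$ are leading left singular vectors of the left side, whose $(k+1)$-th singular value is at most $\|\mathbf F\|$. Thus $(I-VV^\top)Z[\sqrt{w_l}\Lambda_l]$ has spectral norm at most $2\|\mathbf F\|$. Its rank is at most $k$, so
$$\sum_lw_l\|(I-VV^\top)Z\Lambda_l\|_F^2\le C\tau^2.\tag{11}$$

**Step 3: the weights retain undistorted directions.** We claim that
$$\sum_{j\ne l}w_j\Pi_j\succeq\frac\mu2I\quad\Longrightarrow\quad\Lambda_l\Lambda_l^\top\succeq\frac\mu6\Pi_l.\tag{12}$$
Let $\mathbf\Pi$ project onto $\{x:x_j\in W_j\text{ for all }j,\ \sum_j\sqrt{w_j}x_j=0\}$. Then $\mathbf U\mathbf\Pi=0$, so $\|\mathbf Y\mathbf\Pi\|\le\tau$. Hence $\|Q^{-1/2}\mathbf\Pi\|^2\le2$, which is equivalent to $Q\succeq\mathbf\Pi/2$.

Write $\Sigma=\sum_jw_j\Pi_j$, so that $\Sigma\succeq w_l\Pi_l+\mu I/2$. The $l$-th diagonal block of $\mathbf\Pi$ is
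$$\Pi_l-w_l\Pi_l\Sigma^{-1}\Pi_l\succeq\frac{\mu/2}{w_l+\mu/2}\Pi_l\succeq\frac\mu3\Pi_l.$$
Thus $Q_l\succeq\mu\Pi_l/6$. Finally, $Z(B_l-I)\Pi_l+D_l\Pi_l=\Delta_l\Pi_l=0$, and (C2) forces $B_l\Pi_l=\Pi_l$. This proves (12).

**Step 4: proof of Theorem 1(i).** If $w_l\le\mu/2$, the premise of (12) holds because $\mu_1\ge\mu$. There are fewer than $2/\mu$ other sources. Each of them has $(I-P)Y_l=0$, so
$$\sqrt{w_l}\|(I-P)Z\Pi_l\|=\sqrt{w_l}\|(I-P)(U_l-Y_l)\Pi_l\|\le\tau.$$
Combining this with (11) and (12) gives
$$\mu\|(I-P)Z\|_F^2\le\sum_lw_l\|(I-P)Z\Pi_l\|_F^2\le C\tau^2.$$
By (8), $\|PY_0-Z\|_F\le C\tau+t/\sqrt n$.

**Step 5: proof of Theorem 1(ii).** By (3), the premise of (12) now holds for every $l$. Since $\mu_1\ge\mu_2\ge\mu$, inequality (11) gives
$$\|(I-VV^\top)Z\|_F\le C\tau.\tag{13}$$
For large $n$, the singular values of $T=V^\top Z/\sqrt n$ therefore lie in $[c,C]$.

Put $K_l^0=T\Lambda_l$. We have $\|U_l\|\le C\sqrt n$, so $\|B_l\|\le C$ by (C2). Also $\|Y_l-U_l\|\le\tau/\sqrt{w_l}\le t$. Thus $K_l$ and $K_l^0$ are bounded, and (10) gives
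$$\sum_lw_l\|K_l-K_l^0\|_F^2=\|V^\top\mathbf F\|_F^2/n\le Ct^2/N.$$

Define the linear map $\mathcal K(S)=[\sqrt{w_l}K_l^\top SK_l]$ on symmetric matrices, and define $\mathcal K^0$ in the same way from the $K_l^0$. Then
$$\|\mathcal K(S)-\mathcal K^0(S)\|_F\le CtN^{-1/2}\|S\|_F.$$
By (12) and the definition of $\mu_2$,
$$\|\mathcal K^0(S)\|_F^2\ge(\mu/6)^2\sum_lw_l\|\Pi_lT^\top ST\Pi_l\|_F^2\ge c\|S\|_F^2.$$
For large $n$, the same lower bound holds for $\mathcal K$ with a smaller $c$.

Let $S_0=(TT^\top)^{-1}$. By (C3) and (9),
$$\|K_l^{0\top}S_0K_l^0-Q_l\|_F=\|Q_l^{1/2}(B_l^\top B_l-I)Q_l^{1/2}\|_F\le\frac{C\tau^2}{nw_l}=\frac{Ct^2}{N_l}.$$
Since $L\le n\le N_l$, we have $\sum_lw_l/N_l^2\le1/N$. The objective in (5) is therefore at most $Ct^4/N$ at $S_0$, and hence also at $\hat S$. The lower bound on $\mathcal K$ yields $\|\hat S-S_0\|_F\le Ct^2/\sqrt N$.

For large $n$, it follows that $\hat S$ is positive definite and
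$$\|\hat Z^s-\sqrt nVS_0^{-1/2}\|_F\le Ct^2\rho.$$
By the polar decomposition of $T$, the matrix $\sqrt nVS_0^{-1/2}$ is a rotation of $VV^\top Z$. Now (13) completes the proof of Theorem 1. ∎

**Step 6: proof of Theorem 3.** By construction and $\rho\le1$, we have $d(\hat Z,Y_0)\le3t^3$. The first bound follows from (8).

Under the assumptions of Theorem 1(i), $d(\hat Z^p,Y_0)\le Ct\le t^3$, so $\tilde Z=\hat Z^p$. The second comparison moves the estimate by at most $t^3(\rho+n^{-1/2})$, which gives the second bound. Under the assumptions of Theorem 1(ii), both comparisons succeed, and $\hat Z=\hat Z^s$. ∎

### S5 Proof of Theorem 2

We first verify the remark following the theorem. The projection onto $TW_l$ dominates $T\Pi_lT^\top/\|T\|^2$, and $T$ has condition number at most 3. Substitution in the definitions of $\mu_1$ and $\mu_2$ gives the factors 9 and 81.

**A base point.** The discrete cosine vectors $\big(\sqrt{2/n}\cos\{\pi j(i-1/2)/n\}\big)_{i\le n}$, $1\le j<n$, are orthonormal and centered. Arrange $k(L+1)$ of them into $n\times k$ blocks $\Phi_0,\dots,\Phi_L$, and set
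$$Z^0=\sqrt n\,\Phi_0,\qquad U_l^0=Z^0+\sqrt L\,\Phi_l(I-\Pi_l).$$
Take all degree parameters to be zero. The additional nodes of source $l$ receive $\lfloor(N_l-n)/n\rfloor$ stacked copies of $Z^0$, followed by zero rows. These rows stay fixed throughout.

Every parameter used below has two properties:

- $Z$ and the $U_l$ are centered and lie within $1/10$ of their base values in spectral norm;
- $\operatorname{col}(\Delta_l)\subseteq\operatorname{col}(\sqrt L\Phi_l+H_l)$ for some $H_l$ with $\|H_l\|\le1/10$.

The first property gives squared row norms at most $10k$ and $X^{l\top}X^l\succeq N_lI/4$, so (C1) holds. For (C2), the matrix with blocks $Z/\sqrt n$ and $\Phi_l+H_l/\sqrt L$ lies within $\sqrt2/10<1/7$ of a matrix with orthonormal columns. Its singular values, and those of each block, thus lie in $[6/7,8/7]$. This gives (C2) with $B_l=I$ and $D_l=\Delta_l$, and (C3) is then trivial.

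The Kullback–Leibler divergence between two Bernoulli laws is at most one eighth of the squared difference of their logits. For two such parameters, therefore,
$$\mathrm{KL}\le C\Big(n\|Z-Z'\|_F^2+\sum_lN_l\|U_l-U_l'\|_F^2\Big).\tag{14}$$
Since $\|Z\|+\|Z'\|\le3\sqrt n$, we also have
$$d(Z,Z')\ge\|ZZ^\top-Z'Z'^\top\|_F/(3\sqrt n).\tag{15}$$

**The first term.** Let $b$ be a unit vector attaining $\mu_1$. For $h\perp1$ with $\|h\|\le\kappa\le1/10$, set
$$Z_h=Z^0+hb^\top,\qquad U_{l,h}=U_l^0+hb^\top\Pi_l.$$
Then $\Delta_l=(\sqrt L\Phi_l-hb^\top)(I-\Pi_l)$, so these parameters belong to $\mathcal F(\mathcal W)$. By a volume argument, there are $2^{n-1}$ such vectors $h$ at mutual distances at least $\kappa/2$.

With $g=h-h'$ and $z=Z^0b+(h+h')/2$, we have
$$Z_hZ_h^\top-Z_{h'}Z_{h'}^\top=gz^\top+zg^\top,$$
whose Frobenius norm is at least $\sqrt2\|g\|\|z\|\ge\sqrt n\|g\|$. By (15), the targets are $\kappa/6$-separated. By (14), all divergences are at most $C\kappa^2(n+\mu_1N)$. Take $\kappa^2=cn/(n+\mu_1N)$ with $c$ small. Fano's inequality gives the first term.

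**The second term.** Let $\mu_2=0$, and take a symmetric $S$ with $\|S\|_F=1$ and $\Pi_lS\Pi_l=0$ for all $l$. For $0<\epsilon\le c/\sqrt n$, put $T=(I+\epsilon S)^{1/2}$ and $Z'=Z^0T^{-1}$. Keep all sources at their base values.

Take an orthonormal basis of $\mathbb R^k$ that begins with a basis of $W_l$, and apply Gram–Schmidt to its image under $T$. This gives an orthogonal $O_l'$ that equals $T$ on $W_l$ and satisfies $\|O_l'-I\|\le C\epsilon$. Then $U_l^0O_l'^\top=Z'+\Delta_l'$, where
$$\Delta_l'=(\sqrt L\Phi_l+H_l)(I-\Pi_l)O_l'^\top,\qquad H_l=Z^0(I-T^{-1}O_l').$$
Here we used $H_l\Pi_l=0$. The matrix $\Delta_l'$ vanishes on $TW_l$, and $\|H_l\|\le C\sqrt n\epsilon\le1/10$. So this parameter belongs to $\mathcal F(\mathcal W)$.

By (14) and (15), its divergence from the base point is at most $Cn^2\epsilon^2$, while $d(Z^0,Z')\ge\sqrt n\epsilon/6$. Le Cam's two-point inequality with $\epsilon=c/n$ gives the term $1/n$. The larger of the two terms is at least half their sum, which proves the displayed bound.

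Finally, take $\epsilon=c/\sqrt n$. The two targets are then a constant distance apart, while the sources have identical distributions. This proves the last assertion. ∎
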